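# Selecting Near-Optimal Learners from Noisy Accuracy Estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to allocate training data among many learners in order to find one that is near-optimal on the full training set, when each training run reveals only a noisy accuracy. Sabharwal, Samulowitz and Tesauro proved that their DAUB strategy has sub-linear regret if expected accuracies are observed exactly, and left the noisy case open. We give a strategy, V-DAUB, whose regret is sub-linear whenever the variance of the observations decreases to zero, however slowly and at an unknown rate. Its search cost is sub-linear on near-optimal learners as well, so the selected learner costs only $1+o(1)$ full training runs.

We also prove upper and lower bounds for individual instances in terms of one explicit quantity. Under mild regularity conditions, they determine exactly when sub-linear regret is possible. For training cost $\Theta(n^\alpha)$, it is possible if and only if the variance vanishes or $\alpha>2$.

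## 1 Introduction

This paper asks how much computation is needed to choose a learner reliably. Suppose a practitioner has $M$ learners and $N$ training examples, and cannot afford to train every learner on all of them. She can train on small random subsets and extrapolate the learning curves. But two subsets of the same size give different accuracies, and extrapolating from size $n$ to size $N$ magnifies the difference by about $N/n$. Repeating a run reduces this error, but it also uses up the savings that the small subsets were meant to provide.

Sabharwal, Samulowitz and Tesauro [15] formalized the selection task and introduced DAUB, which always trains the learner with the most optimistic extrapolation. Their main result, Theorem 3 of [15], concerns an idealized version, DAUB\*, that sees expected accuracies exactly. For increasing concave learning curves, the cost of DAUB\* on a suboptimal learner is a vanishing fraction of the cost of training that learner fully. They expect DAUB to behave similarly because variance decreases with $n$, and they list a theory for noisy estimates as future work.

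We provide such a theory, with four contributions. First, we give an algorithm, V-DAUB, with a cost bound for every $N$ and every learner (Theorem 1). Second, we extend the sub-linear regret theorem to noisy observations and strengthen its conclusion (Theorem 2). The constant-factor overhead on the selected learner becomes $1+o(1)$, and the other near-optimal learners, which the regret in [15] does not count, also receive sub-linear cost. Third, we prove a lower bound for individual instances (Theorem 3) and deduce that our condition for sub-linear regret is necessary (Theorem 4). Fourth, we compute the optimal regret exponents for power-law learners with at most quadratic cost.

The closest algorithm since DAUB is LCCV, by Mohr and van Rijn [11]. It repeats evaluations and extrapolates optimistically from normal-theory confidence intervals, and we use the same kind of extrapolation. Huang et al. [4] obtain a high-probability selection guarantee from training accuracies, assuming that each learner fits its own sample best. They also give a conditional approximation guarantee for scheduling those particular intervals. To our knowledge, neither these papers nor later ones prove sub-linear regret under noise, or a corresponding lower bound for all algorithms.

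Concave curves are also central to improving and rising bandits [3, 10, 12, 8] and to parametric online model selection [1]. In those models a pull advances an arm one step along its curve, so sizes cannot be chosen or repeated. Multi-fidelity best-arm identification [13] allows both, but assumes known bounds on the bias at each fidelity. Here that bias is unknown, and bounding it is the main expense. Successive halving [5] needs no bias bounds, but does not certify its output.

Finally, several of our tools are borrowed. These are geometric schedules [14], the median of means [7], estimating a variance before a mean [9], change of measure [6], and Farrell's iterated-logarithm argument [2]. The optimistic selection rule, and the use of a linearly continued curve in a lower bound, come from [15]. The main new ingredient is to certify the variance at one size and use the certificate to extrapolate from another, together with a construction showing that this is essentially the best one can do.

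## 2 Training Data Allocation with Noisy Accuracies

Let $C_1,\dots,C_M$ be learners, with $M,N\ge2$, and write $[N]=\{1,\dots,N\}$. An *allocation* $(i,n)$ trains $C_i$ on a fresh random subset of $n\in[N]$ examples. It costs $c_i(n)$ and returns a validation accuracy, drawn independently from an unknown distribution $P_{i,n}$ on $[0,1]$. This distribution has mean $f_i(n)$ and variance $v_i(n)$.

As in [15], $c_i(n)\ge n$ and $c_i(n)/n$ is non-decreasing. The cost functions are known, as they are to DAUB\*. Unlike [15], we allow an allocation to be repeated. For a sequence $S$ of allocations, $\mathit{cost}(S)$ is its total cost and $S_i$ is the subsequence involving $C_i$.

Write $f_i'(n)=f_i(n+1)-f_i(n)$ and $n^+=\min\{2n,N\}$. We call $c_i$ *doubling* if $c_i(n^+)\le\kappa\,c_i(n)$ for a constant $\kappa$. We assume this only where stated.

**Definition 1.** An instance is *admissible* if, for every $i$:

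1. $f_i$ is *well-behaved*, that is, $f_i'$ is non-negative and non-increasing;
2. $v_i(n)\le2v_i(m)$ whenever $m\le n$;
3. $v_i(n)\le s_i(n)$, where $s_i:[N]\to[0,1]$ is a non-increasing bound declared to the algorithm.

Condition 1 is the assumption of [15]. Condition 2 is a weak form of the statement that variance decreases with more data. Condition 3 is optional: the default $s_i\equiv1$ says nothing, while $s_i\equiv0$ is the idealized setting.

Fix $\Delta\in(0,1]$ and $\delta\in(0,1/16]$, and put $L=\ln(1/\delta)$. Let $i^*$ maximize $f_i(N)$, and write $f^*=f_{i^*}(N)$ and $\Delta_j=f^*-f_j(N)$.

**Definition 2.** Following [15], $C_j$ is *$(N,\Delta)$-suboptimal* if $\Delta_j\ge\Delta$, and *$(N,\Delta)$-optimal* otherwise. The *regret* of $S$ is $\sum_{j\in J}\mathit{cost}(S_j)$, where $J$ indexes the suboptimal learners. An algorithm is *sound* if, on every admissible instance, with probability at least $1-\delta$ it halts and outputs an $(N,\Delta)$-optimal learner.

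**Remark 1.** Vanishing variance does not make DAUB itself sound. Let $C_2$ always have accuracy $5/8$. Let $C_1$ return $1/2$ or $1$ with equal probability up to DAUB's third bootstrap size, and exactly $3/4$ beyond it. With probability $1/8$, all three bootstrap values of $C_1$ are $1/2$. DAUB then never returns to $C_1$, however large $N$ is.

## 3 The V-DAUB Algorithm

V-DAUB keeps an interval $[\ell_i,u_i]$ for each $f_i(N)$ and works on the learner with the largest $u_i$. Each round doubles that learner's *budget*. The round first improves a bound $W_i[n]$ on the variance, using a pilot experiment at a size $a_i$. It then extrapolates from the largest size at which the budget buys enough precision.

A *replicate at size $n$* consists of independent observations $X$ at size $n$ and $X^+$ at size $n^+$. Its extrapolation is

$$Y=X^++\frac{N-n^+}{n}\,(X^+-X).$$

For $0<\rho\le\Lambda$, put $\bar\rho=\max\{\rho,1\}$. The estimator $\mathrm{Med}(\rho,\Lambda)$ draws $\lceil2\Lambda/\bar\rho\rceil$ groups, each of $\lceil4e^{\bar\rho}/(e^\rho-1)\rceil$ replicates, and returns a median of the group averages. The algorithm uses the parameters

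$$R=1+\lfloor\log_2(1/\Delta)\rfloor,\qquad E=\{2^r\Delta/9:r=0,\dots,R-1\},\qquad L_k=\ln\frac{10MR(1+|k|)^2}{\delta}\quad(k\in\mathbb Z).$$

> **Algorithm 1: V-DAUB**
>
> For every $i$, set $\ell_i=0$, $u_i=1$, $a_i=1$, $W_i=s_i$ and $k_i=\lfloor\log_2\frac{c_i(1)}{L\,c_i(N)}\rfloor$. Then repeat:
>
> 1. **Select.** Choose $j\in\arg\max_iu_i$. If $u_j-\ell_j<\Delta$, train $C_j$ on all $N$ examples and return it. Otherwise put $k=k_j$ and $A=2^kc_j(N)$, and increase $k_j$ by one.
> 2. **Bound the variance.** Put $\rho=c_j(a_j)/A$. If $\rho\le1$:
>    - Draw $\lceil L_k/\rho\rceil$ pairs $(X,X')$ of observations at size $a_j$. Let $w$ be $\rho$ plus the average of $(X-X')^2$.
>    - Set $W_j[n]\leftarrow\min\{W_j[n],2w\}$ for all $n\ge a_j$.
>    - If $w\ge4\rho$, set $a_j\leftarrow a_j^+$.
> 3. **Extrapolate.** For each $\varepsilon\in E$, take the largest $n\in[N]$ with
> $$c_j(n^+)\le LA\quad\text{and}\quad2\big(e^{c_j(n^+)/A}-1\big)W_j[n]\le(\varepsilon n/N)^2,$$
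> skipping $\varepsilon$ if there is none. Apply $\mathrm{Med}(c_j(n^+)/A,L_k)$ to the values $Y$ and $X^+$ of one set of replicates at size $n$, obtaining $\hat Y$ and $\hat X$. Set $u_j\leftarrow\min\{u_j,\hat Y+\varepsilon\}$ and $\ell_j\leftarrow\max\{\ell_j,\hat X-\varepsilon\}$.

We write $C_{\tilde i}$ for the output. The *search cost* $T_j$ is the cost spent on $C_j$ in Steps 2 and 3. Thus $\mathit{cost}(S_j)=T_j$ for $j\ne\tilde i$, and $\mathit{cost}(S_{\tilde i})=T_{\tilde i}+c_{\tilde i}(N)$.

### 3.1 Theoretical Support for V-DAUB

All of our bounds use one measure of how hard a learner is to assess. The proofs are in the Appendix.

Let $\tau_j(n)=f_j(n)+(N-n)f_j'(n)$ be the tangent projection, with $\tau_j(N)=f_j(N)$. Call a size $n$ *$\varepsilon$-tight* if $\tau_j(n)\le f_j(N)+\varepsilon$, and *$\varepsilon$-flat* if $\tau_j(n)\le f_j(n)+\varepsilon$. Every flat size is tight, and $N$ is always flat.

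**Definition 3.** The *price* $A_j(\varepsilon)$ is the infimum of those $A>0$ for which some $\varepsilon$-tight size $n$ and some $m\le n$ satisfy

$$c_j(n)\le LA,\qquad\big(e^{c_j(n)/A}-1\big)\,\min\Big\{s_j(n),\ v_j(m)+\frac{c_j(m)}A\Big\}\le\Big(\frac{\varepsilon n}N\Big)^2.\tag{1}$$

The price $A_j^\flat(\varepsilon)$ is defined in the same way with $n$ required to be $\varepsilon$-flat. The prices $\bar A_j$ and $\bar A_j^\flat$ use $\bar c_j(n)=c_j(\min\{4n,N\})$ in place of $c_j(n)$.

To read (1), suppose that cost $LA$ is available. The minimum is the variance that can be certified at size $n$, either from the declared bound or from a pilot at size $m$. The factor before it converts this variance into a squared estimation error. The right side is the squared error that extrapolation can tolerate.

Condition (1) remains true when $A$ increases. All four prices are finite, at least $c_j(1)/L$, and non-increasing in $\varepsilon$. For doubling costs, adding a bar multiplies a price by at most $\kappa^2$.

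#### 3.1.1 Obtaining Valid Bounds from Noisy Estimates

With probability at least $1-\delta$, all variance bounds and accuracy intervals are valid throughout the run (Lemma 3). Moreover, one pilot per round is, up to constants, as good as a pilot at the best size $m$ in (1) (Lemma 4). The reason is that cost grows at least linearly. Doubling the pilot size is therefore enough to keep pace with a doubling budget, which avoids a search over $\log N$ sizes.

#### 3.1.2 Bounding Search Cost and Regret

**Theorem 1.** *V-DAUB is sound. For an admissible instance, let $B_j=\bar A_j(\Delta_j/2)$ if $\Delta_j\ge\Delta$, and $B_j=\bar A_j^\flat(\Delta/2)$ otherwise. With probability at least $1-\delta$, the output is $(N,\Delta)$-optimal and every $j$ satisfies*

$$T_j\le K_0\,R\,B_j\,\ln\Big[\frac{MR}{\delta}\Big(1+\Big|\ln\frac{c_j(N)}{B_j}\Big|\Big)\Big],$$

*where $K_0$ is an absolute constant. If all variances are zero, this holds with probability one.*

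For asymptotic statements we follow [15] and hold the learners fixed. That is, $P_{i,n}$, $c_i$ and $s_i$ are defined and admissible for all $n\in\mathbb N$, the values $M,\Delta,\delta$ are constant, and $N\to\infty$.

**Definition 4.** $C_j$ is *tractable* if at least one of the following holds:

- (a) $v_j(n)\to0$;
- (b) $c_j$ is doubling and, for every $\eta>0$ and all large $N$, some $n\le N$ has $Nf_j'(n)\le\eta$ and $c_j(n)/n^2\le\eta\,c_j(N)/N^2$.

Our main result is the following.

**Theorem 2 (Sub-Linear Regret under Noise).** *With probability at least $1-\delta$, V-DAUB outputs an $(N,\Delta)$-optimal learner, and $T_j\le o(c_j(N))$ for every tractable $C_j$. The $o(\cdot)$ terms are deterministic. If all learners are tractable, then on the same event:*

1. *$\mathit{cost}(S_{\tilde i})=(1+o(1))\,c_{\tilde i}(N)$;*
2. *$\mathit{cost}(S_j)=o(c_j(N))$ for every $j\ne\tilde i$, so the regret is $o(\sum_{j\in J}c_j(N))$;*
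3. *if $c_j(N)=O(c_{\tilde i}(N))$ for all $j$, the entire run costs $(1+o(1))\,c_{\tilde i}(N)$.*

Exact observations are the special case $v_j\equiv0$. There, for well-behaved curves, the theorem holds with probability one and implies the three conclusions of Theorem 3 of [15]. In general, case (a) needs no declared variance bound, no rate of decay, and no further assumption on costs.

#### 3.1.3 Tightness of the Bounds

The lower bound in [15] exhibits one hard learning curve. Ours applies to any given instance that has some slack in Definition 1 and whose accuracies stay away from $0$ and $1$. It holds even for a sound algorithm designed with that instance in mind.

**Theorem 3 (Lower Bound).** *Let $C_j$ be $(N,\Delta)$-suboptimal in an admissible instance. Suppose that $v_j$ is non-increasing and $v_j\le s_j/2$. Suppose also that $f_j(1)\ge h$ and $f^*+\Delta\le1-h$ for some $h>0$. Then every sound algorithm has, with probability at least $7/16$,*

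$$\mathit{cost}(S_j)>\frac h{128}\,L\,A_j(2\Delta_j).$$

For doubling costs and fixed $\Delta,\kappa,h$, we have $\Omega(1)\le c_j(N)/B_j\le LN^{O(1)}$. The lower and upper bounds on the cost of a suboptimal learner then read

$$\Omega\big(L\,A_j(2\Delta_j)\big)\qquad\text{and}\qquad O\big((L+\ln M+\ln\ln N)\,A_j(\Delta_j/2)\big).$$

When $\delta\le1/(M\ln N)$, they agree up to a constant factor in the cost and a factor of four in the tolerance. Theorem 3 also gives a converse to Theorem 2.

**Theorem 4 (Tractability Is Necessary).** *Suppose that $c_j$ is doubling and that the hypotheses of Theorem 3 hold, with one value of $h$, for all large $N$. If $C_j$ is not tractable, there are a constant $\xi>0$ and infinitely many $N$ at which every sound algorithm has $\mathit{cost}(S_j)\ge\xi\,c_j(N)$ with probability at least $7/16$.*

The next two results show that the $\ln\ln N$ term cannot be removed, and that condition 2 of Definition 1 cannot be dropped.

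**Proposition 1.** *Let $M=2$, $c_i(n)=n^3$, $s_i\equiv1$ and $\Delta=\delta=1/16$. For all large $N$ and every sound algorithm, there is an admissible instance in which $C_2$ is suboptimal and $\mathit{cost}(S_2)=\Omega(B_2\ln\ln N)$ with probability greater than $1/8$.*

**Proposition 2.** *Suppose an algorithm is correct with probability at least $1-\delta$ whenever the means are well-behaved, whatever the variances. Take any such instance with $f^*+\Delta\le1-h$ for some $h>0$, even a noise-free one. For each suboptimal learner, with probability at least $7/16$, the algorithm allocates more than $hLN/4$ examples to it in total.*

## 4 Examples

Suppose that $c_j(n)=\Theta(n^\alpha)$. If $\alpha>2$, condition (b) holds with $n$ a small constant fraction of $N$, because $nf_j'(n)\to0$ (Lemma 1). If $\alpha\le2$, it fails, because $c_j(n)/n^2=\Omega(c_j(N)/N^2)$ for all $n\le N$. Under the hypotheses of Theorem 4, therefore, *sub-linear cost on $C_j$ is achievable exactly when $v_j(n)\to0$ or $\alpha>2$.*

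For power laws we can also compute the rate.

**Proposition 3.** *Let $c_j(n)=\Theta(n^\alpha)$ with $1\le\alpha\le2$, $f_j'(n)=\Theta(n^{-1-\beta})$ and $v_j(n)=\Theta(n^{-\gamma})$, where $\beta,\gamma>0$. Put $\gamma'=\gamma$ if $s_j(n)=\Theta(n^{-\gamma})$, and $\gamma'=\alpha\gamma/(\alpha+\gamma)$ if $s_j\equiv1$. For fixed $\varepsilon$ and $\delta$, all four prices are*

$$\Theta\big(N^{\alpha/(1+\min\{\beta,\gamma'/2\})}\big).$$

Under the hypotheses of Theorem 3, this is the optimal cost on a suboptimal learner, up to a factor $\ln\ln N$. The table shows the case of linear cost and $\beta=1$. Its first row follows directly from Definition 3.

| Observations | Declared bound | Price |
|---|---|---|
| Exact | $s_j\equiv0$ | $\Theta(N^{1/2})$ |
| Variance $\Theta(1/n)$ | $s_j(n)=\Theta(1/n)$ | $\Theta(N^{2/3})$ |
| Variance $\Theta(1/n)$ | none | $\Theta(N^{4/5})$ |
| Variance $\Theta(1)$ | any valid bound | $\Theta(N)$ |

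Thus vanishing noise preserves sub-linear regret, but it need not preserve the idealized rate.

## 5 Conclusion

Sub-linear regret in training data allocation does not require exact accuracies. It suffices that the variance decreases to zero, or that training cost grows fast enough to pay for repeated small runs. Under the regularity conditions of Theorem 4, one of the two is also necessary.

Some questions remain. Our finite-$N$ bounds differ by a factor $O(\log(2/\Delta))$, by a $\ln M$ term, and by a constant factor in the tolerance. The lower bounds concern algorithms that see only independent validation accuracies, and further structure, such as nested subsets for a stable learner, might reduce the cost. We have not optimized the constants in V-DAUB or tested it experimentally.

## A Appendix: Proof Details

We drop the learner's index when only one learner is involved.

### A.1 Upper Bounds

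**Lemma 1.** *Let $f$ be well-behaved.*

1. *If $n$ is $\varepsilon$-tight or $\varepsilon$-flat, so is every larger size.*
2. *A replicate at size $n$ has $f(N)\le\mathbb EY\le\tau(n)$. Both $Y$ and $X^+$ have variance at most $(N/n)^2(v(n)+v(n^+))$.*
3. *If $f$ is defined on all of $\mathbb N$, then $nf'(n)\to0$.*

*Proof.* For $n<N$,
$$\tau(n)=f(n+1)+(N-n-1)f'(n)\ge\tau(n+1).$$
Also $\tau(n)-f(n)=(N-n)f'(n)$ is non-increasing. This proves part 1.

If $n^+=N$, then $\mathbb EY=f(N)\le\tau(n)$. Otherwise $\mathbb EY$ is the value at $N$ of the secant of $f$ through $n$ and $2n$. By concavity this value is at least $f(N)$. It is at most $\tau(n)$, since the secant has slope at most $f'(n)$. The coefficients of $X$ and $X^+$ in $Y$ have absolute value at most $N/n$, which gives the variance bound.

Part 3, also noted in [15], follows from $nf'(2n)\le f(2n)-f(n)\to0$ and the monotonicity of $f'$. ∎

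**Lemma 2.** *Let $\Lambda\ge1$ and $0<\rho\le\Lambda$. Then $\mathrm{Med}(\rho,\Lambda)$ uses at most $36\Lambda/\rho$ replicates. If each has variance at most $\varepsilon^2/(e^\rho-1)$, its error exceeds $\varepsilon$ with probability at most $e^{-\Lambda}$.*

*Proof.* The number of groups is $q\le3\Lambda/\bar\rho$. The group size is at most $4e/\rho+1\le12/\rho$ if $\rho\le1$, and at most $7$ otherwise. This gives the count.

By Chebyshev's inequality, a group average errs by more than $\varepsilon$ with probability at most $e^{-\bar\rho}/4$. The median errs only if at least $q/2$ groups do. This has probability at most $2^q(e^{-\bar\rho}/4)^{q/2}\le e^{-\Lambda}$. ∎

Step 2 costs at most $4L_kA$. A replicate costs at most $2c(n^+)$, so each tolerance in Step 3 costs at most $72L_kA$. Hence

$$\text{a round with budget }A=2^kc(N)\text{ costs at most }76RL_kA.\tag{2}$$

**Lemma 3.** *There is an event $\mathcal G$ of probability at least $1-\delta$ on which every pilot, run at size $a$, satisfies*

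$$v(a)\le w\le4v(a)+2\rho,\tag{3}$$

*and every estimate in Step 3 is within its tolerance $\varepsilon$ of the mean it estimates. On $\mathcal G$, we always have $\ell_i\le f_i(N)\le u_i$. If all variances are zero, $\mathcal G$ has probability one.*

*Proof.* The variable $Z=(X-X')^2$ lies in $[0,1]$ and has mean $2v(a)$. Convexity gives $\mathbb Ee^{\pm Z}\le\exp(2v(a)(e^{\pm1}-1))$. The pilot averages at least $L_k/\rho$ copies of $Z$. By Markov's inequality, except with probability $2e^{-L_k}$, their average $\bar Z$ satisfies
$$2(1-1/e)v(a)-\rho\le\bar Z\le2(e-1)v(a)+\rho.$$
This implies (3).

The array $W$ is always non-increasing in $n$. While all pilots satisfy (3), admissibility gives $W\ge v$, and hence $v(n)+v(n^+)\le2W[n]$. By Lemma 1 and the choice of $n$ in Step 3, the variance hypothesis of Lemma 2 then holds. So each estimate fails with conditional probability at most $e^{-L_k}$.

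Each pair $(j,k)$ occurs in at most one round. The probability of a first failure is therefore at most
$$M(2+2R)\sum_{k\in\mathbb Z}e^{-L_k}\le\frac{4\delta}{10}\Big(\frac{\pi^2}3-1\Big)<\delta.$$

On $\mathcal G$, we have $\hat Y+\varepsilon\ge\mathbb EY\ge f(N)$ and $\hat X-\varepsilon\le f(n^+)\le f(N)$. With zero variances, $w=\rho$ and all estimates are exact. ∎

**Lemma 4.** *On $\mathcal G$, after Step 2 of a round with budget $A$, all $m\le n\le N$ satisfy*
$$W[n^+]\le132\min\{s(n),\ v(m)+\bar c(m)/A\}.$$

*Proof.* Call the possible pilot sizes $1,2,4,\dots,N$ *rungs*. We first show by induction that, at the start of any round whose rung $a$ is below $N$,

$$\max_{n\ge a}v(n)\le16\,c(a)/A.\tag{4}$$

In the first round $c(1)/A>1$, so (4) holds. The next round has budget $2A$, and there are three cases.

- If the pilot is skipped, then $c(a)/(2A)>1/2$ and (4) is trivial.
- If the pilot runs and the rung stays, then $\max_{n\ge a}v(n)\le2w<8\rho=16c(a)/(2A)$.
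- If the rung moves to $2a<N$, the left side of (4) does not increase. The right side does not decrease, since $c(2a)\ge2c(a)$.

Now fix a round with starting rung $a$ and $\rho=c(a)/A$. We claim that after Step 2 every rung $a'$ satisfies

$$W[a']\le16v(a')+132\,c(a')/A.\tag{5}$$

- If $a'<a$, the rung $a'$ was left after a pilot whose parameter $\rho'$ and result $w'$ satisfied $4\rho'\le w'\le4v(a')+2\rho'$. Thus $w'\le8v(a')$ and $W[a']\le16v(a')$.
- If $a'\ge a$ and $\rho>1$, then $W[a']\le1\le c(a')/A$.
- If $a'\ge a$ and $\rho\le1$, then $W[a']\le2w\le8v(a)+4\rho$. This proves (5) for $a'=a$. For $a'>a$, inequality (4) applies and gives $W[a']\le132\rho\le132\,c(a')/A$.

Given $m\le n$, let $a'$ be the smallest rung that is at least $m$. Then $a'\le m^+\le n^+$, so
$$W[n^+]\le W[a']\le32v(m)+132\,\bar c(m)/A.$$
Finally, $W[n^+]\le s(n^+)\le s(n)$. ∎

*Proof of Theorem 1.* Work on $\mathcal G$ and fix $j$. Let $D=\max\{\Delta_j,\Delta\}$, and choose $\varepsilon\in E$ with $D/18<\varepsilon\le D/9$.

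By the definition of $B_j$, some pair $m\le n$ satisfies (1) with cost $\bar c$, tolerance $D/2$ and $A=2B_j$. The size $n$ is $D/2$-tight if $C_j$ is suboptimal, and $D/2$-flat otherwise.

Put $\lambda=264\cdot81$, and consider a round for $C_j$ with budget $A\ge2\lambda B_j$. We have $c((n^+)^+)=\bar c(n)\le LA$. Lemma 4 and the inequality $e^{x/\lambda}-1\le(e^x-1)/\lambda$ give
$$2\big(e^{\bar c(n)/A}-1\big)W[n^+]\le\frac{264}\lambda\Big(\frac{Dn}{2N}\Big)^2=\Big(\frac{Dn}{18N}\Big)^2\le\Big(\frac{\varepsilon n^+}N\Big)^2.$$
So the size $n^+$ is eligible in Step 3 for tolerance $\varepsilon$, and the chosen size $n'$ is at least $n$. Lemma 1 now gives the following.

- If $C_j$ is suboptimal, then
$$u_j\le\tau(n')+2\varepsilon\le f(N)+D/2+2D/9<f^*.$$
Since $u_{i^*}\ge f^*$ always, $C_j$ is never selected again.
- Otherwise,
$$u_j-\ell_j\le\tau(n')-f(n')+4\varepsilon\le\Delta/2+4\Delta/9<\Delta.$$
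The algorithm halts if it selects $C_j$ again.

The first budget is at most $c(1)/L\le B_j$, so every budget used for $C_j$ is at most $4\lambda B_j$. In particular, the algorithm halts. Its output satisfies
$$f_{\tilde i}(N)\ge\ell_{\tilde i}>u_{\tilde i}-\Delta\ge u_{i^*}-\Delta\ge f^*-\Delta.$$

Let $K$ be the largest integer with $2^Kc(N)\le4\lambda B_j$. Since $L_{K-t}\le L_K+2\ln(1+t)$, inequality (2) gives
$$T_j\le76R\,2^Kc(N)\sum_{t\ge0}2^{-t}L_{K-t}=O(RB_jL_K).$$
The bound follows because $|K|\le|\log_2(c(N)/B_j)|+O(1)$. ∎

*Proof of Theorem 2.* Put $\varepsilon=\Delta/2$. We always have $B_j\le\bar A^\flat_j(\varepsilon)$, and $x\ln(1+|\ln x|)\to0$ as $x\to0$. By Theorem 1, it suffices to prove $\bar A^\flat(\varepsilon)=o(c(N))$ for a tractable learner.

In case (a), fix $t\in(0,1/4)$ and a size $m$ with $v(m)\le(\varepsilon t)^2/4$. Take $n=\lceil tN\rceil$ and $A=5t\,c(N)$. For large $N$:

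- $n\ge m$, and $n$ is $\varepsilon$-flat by Lemma 1;
- $\bar c(n)\le(4n/N)c(N)\le A$;
- $\bar c(m)/A\le(\varepsilon t)^2/4$.

The left side of the second inequality in (1) is then at most $(e-1)(\varepsilon t)^2/2\le(\varepsilon n/N)^2$. Hence $\bar A^\flat(\varepsilon)\le5t\,c(N)$ for large $N$, and $t$ was arbitrary.

For case (b), note that $e^x-1\le2x$ on $[0,1]$ and $s\le1$. So, for any size $n$ and any $\varepsilon\le1$,

$$\text{(1) holds with }A=2c(n)\big(N/(\varepsilon n)\big)^2.\tag{6}$$

For $\eta\le\varepsilon$, the size supplied by (b) is $\varepsilon$-flat. Hence $\bar A^\flat(\varepsilon)\le2\kappa^2\eta\,c(N)/\varepsilon^2$ for large $N$, and $\eta$ was arbitrary.

The three numbered statements follow by adding the final training run. ∎

### A.2 Lower Bounds

**Lemma 5.** *Let instances $P$ and $Q$ differ only in $C_j$. Suppose that $\mathrm{KL}(P_{j,n}\|Q_{j,n})\le\lambda c_j(n)$ whenever $c_j(n)\le b$. Let $F$ be an event, determined by the run of an algorithm, on which the algorithm halts with $\mathit{cost}(S_j)\le b$. Then*
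$$P(F)\ln\frac1{Q(F)}\le\lambda b+\ln2.$$

*Proof.* Condition on the algorithm's coins and on all potential observations of the other learners. These have the same law under both instances. Stop the run just before any allocation that would take the cost on $C_j$ above $b$. At most $b$ observations of $C_j$ are made, and they determine whether $F$ occurs.

By the chain rule, the divergence between the two laws of these observations is at most $\lambda b$. Averaging over the conditioning and applying data processing gives $\mathrm{kl}(P(F),Q(F))\le\lambda b$, where $\mathrm{kl}$ is the binary divergence. Finally, $\mathrm{kl}(p,q)\ge p\ln(1/q)-\ln2$. ∎

**Lemma 6.** *Let $f$ be well-behaved, let $\varepsilon>0$ with $f(N)+\varepsilon\le1$, and let $n_0$ be the smallest $\varepsilon$-tight size. There is a well-behaved $\tilde f$ with $\tilde f(N)=f(N)+\varepsilon$ such that $d=\tilde f-f$ vanishes on $[n_0]$ and satisfies $0\le d(n)\le\varepsilon n/N$.*

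*Proof.* We have $n_0<N$ because $\tau(N-1)=f(N)$. Keep $f$ up to $n_0$, and continue linearly to the value $f(N)+\varepsilon$ at $N$.

The new slope is at least $f'(n_0)$, since $n_0$ is tight. If $n_0>1$, it is less than $f'(n_0-1)$, since
$$f(n_0)+(N-n_0)f'(n_0-1)=\tau(n_0-1)>f(N)+\varepsilon.$$
So $\tilde f$ is well-behaved and $d\ge0$. On $[n_0,N]$ the function $d$ is convex, which gives $d(n)\le\varepsilon(n-n_0)/(N-n_0)\le\varepsilon n/N$. ∎

*Proof of Theorem 3.* Put $\varepsilon=\Delta_j+\Delta\le2\Delta_j$, and take $\tilde f$ and $d$ from Lemma 6. Then $\tilde f(N)=f^*+\Delta$ and $h\le\tilde f\le1-h$. In particular $h\le1/2$. Define
$$A=\tfrac12A_j(2\Delta_j),\qquad\rho(n)=\frac{c(n)}A,\qquad V(n)=\min\Big\{s(n),\ \min_{m\le n}\big(v(m)+\rho(m)\big)\Big\}.$$
The function $V$ is non-increasing. Since $v$ is non-increasing, $v\le V\le\min\{v+\rho,1\}$.

As $A<A_j(\varepsilon)$, condition (1) fails at every $\varepsilon$-tight size. At the other sizes $d=0$. Hence

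$$d(n)^2\le(e^{\rho(n)}-1)V(n)\quad\text{whenever }\rho(n)\le L.\tag{7}$$

We now build distributions $Q_n$ on $[0,1]$ with means $\tilde f(n)$, and write $\tilde v(n)$ for their variances. Put $\theta=16/h\ge32$. The sizes split into three consecutive ranges, any of which may be empty. We omit the argument $n$.

*Range I: $\rho<V/64$.* Here $v\ge63V/64$, and (7) gives $d^2\le2\rho V\le V^2/32$. Thus $d/v\le1/4$. Define
$$\frac{dQ_n}{dP_{j,n}}(x)=1+\frac dv\,(x-f).$$
This density integrates to one and lies in $[3/4,5/4]$, and $Q_n$ has mean $f+d$. A variance is the minimum over $y$ of $\mathbb E(X-y)^2$, so $\frac34v\le\tilde v\le\frac54v$. Using $-\ln(1+z)\le-z+z^2$ for $|z|\le1/4$, we get
$$\mathrm{KL}(P_{j,n}\|Q_n)\le d^2/v\le3\rho.$$

*Range II: $V/64\le\rho\le L$.* Put $p=1-e^{-\theta\rho}$ and $z=e^{\theta\rho}-1=p/(1-p)$. Let $Q_n=(1-p)P_{j,n}+pG$, where $G$ is a distribution on $[0,1]$ with
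$$\text{mean }\ \mu=f+\frac dp=\tilde f+\frac dz\qquad\text{and variance }\ r=\frac1p\Big(\frac V\theta-\frac{d^2}z\Big).$$

We check that $G$ exists. Since $z\ge\theta(e^\rho-1)\ge\theta\rho$, inequality (7) gives
$$\frac{d^2}z\le\frac V\theta\qquad\text{and}\qquad\frac{d^2}{z^2}\le\frac V{\theta^2\rho}\le\frac{h^2}4.$$
Hence $r\ge0$ and $h\le\mu\le1-h/2$. Moreover $p\ge\frac12\min\{\theta\rho,1\}$, so
$$r\le\max\{128/\theta^2,\ 2/\theta\}\le h/4\le\mu(1-\mu).$$
A suitable mixture of the point mass at $\mu$ and the Bernoulli distribution with mean $\mu$ therefore serves as $G$.

The mean of $Q_n$ is $f+d$. Its variance and divergence satisfy
$$\tilde v=(1-p)v+pr+\frac{d^2}z=e^{-\theta\rho}v+\frac V\theta,\qquad\mathrm{KL}(P_{j,n}\|Q_n)\le-\ln(1-p)=\theta\rho.$$

*Range III: $\rho>L$.* Let $Q_n$ be the point mass at $\tilde f(n)$.

Let $Q$ be the instance obtained by giving $C_j$ these distributions. We check that it is admissible.

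- Condition 1 holds by Lemma 6.
- For condition 2, note that $\tilde v\le\frac54V$ everywhere, while $\tilde v\ge\frac34\cdot\frac{63}{64}V\ge\frac58V$ in Range I. So if $m$ is in Range I and $n\ge m$, then $\tilde v(n)\le\frac54V(m)\le2\tilde v(m)$. Across Ranges II and III, $\tilde v$ is non-increasing.
- Condition 3 holds because $\tilde v\le\max\{\frac54v,\ v+V/\theta\}\le s$.

Apply Lemma 5 with $\lambda=\theta/A$ and $b=LA/(4\theta)=hLA_j(2\Delta_j)/128$. Sizes with $c(n)\le b$ lie in Ranges I and II, so its hypothesis holds. Let $F$ be the event that the algorithm halts with $\mathit{cost}(S_j)\le b$ and outputs a learner other than $C_j$.

Under $Q$, every other learner is suboptimal, so $Q(F)\le\delta$. Therefore $P(F)\le1/4+(\ln2)/L\le1/2$. Under $P$, the algorithm outputs a learner other than $C_j$ with probability at least $15/16$. So $\mathit{cost}(S_j)>b$ with probability at least $7/16$. ∎

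*Proof of Theorem 4.* Since (a) fails and $v$ is non-increasing, $s\ge v\ge v_0$ for some constant $v_0>0$. Using $e^x-1\ge x$, condition (1) implies

$$A\ge v_0\,c(n)\big(N/(\varepsilon n)\big)^2.\tag{8}$$

We have $A_j(2\Delta_j)\ge A_j(2)$. By Theorem 3, it suffices to show that $A_j(2)$ is not $o(c(N))$.

Suppose that it is. By (8), there are $2$-tight sizes $n_N\le N$ with $c(n_N)/n_N^2=o(c(N)/N^2)$. If $n_N\ge2^{-t}N$ for an integer $t$, doubling gives $c(n_N)/n_N^2\ge\kappa^{-t}c(N)/N^2$. Hence $n_N=o(N)$. Tightness gives $(N-n_N)f'(n_N)\le3$, so $Nf'(n_N)\le4$ for large $N$.

Given $\eta>0$, fix an integer $t\ge4/\eta$ and take $n=n_{tN}$. For large $N$ we have $n\le N$ and $Nf'(n)\le\eta$. By doubling,
$$c(n)/n^2=o\big(c(tN)/(tN)^2\big)=o\big(c(N)/N^2\big).$$
So (b) holds, a contradiction. ∎

*Proof of Proposition 1.* For $t\in[N]$, define an instance $P_t$ as follows. Learner $C_1$ always returns $5/8$. Learner $C_2$ returns a Bernoulli value with mean $1/2+\min\{n,t\}/(4N)$. Its variance is non-increasing and at least $3/16$, and each $P_t$ is admissible.

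Let $t\le N/4$. Then $1/16\le\Delta_2<1/8$. Sizes $n\ge t$ are tight for every tolerance, while smaller sizes have $\tau(n)-f(N)=\Delta_2+1/8>2\Delta_2$. By (6) and (8), both $A_2(2\Delta_2)$ and $B_2$ are $\Theta(tN^2)$, uniformly in $t$. Theorem 3, with $h=1/4$, gives an absolute constant $\xi>0$ such that
$$P_t\big(\mathit{cost}(S_2)>\xi tN^2\big)\ge7/16.$$

Put $b_t=\frac18tN^2\ln\ln N$. Suppose, for a contradiction, that $P_t(\mathit{cost}(S_2)>b_t)\le1/8$ for all $t\le N/4$. Let $F_t$ be the event that the algorithm halts with $\xi tN^2<\mathit{cost}(S_2)\le b_t$. Then $P_t(F_t)\ge\frac7{16}-\frac18-\frac1{16}=\frac14$.

The instances $P_t$ and $P_N$ agree at sizes $n\le t$. At a larger size, the bound $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$ shows that their divergence is at most $n^2/(3N^2)\le c(n)/(tN^2)$. Lemma 5 gives
$$P_N(F_t)\ge\tfrac1{16}(\ln N)^{-1/2}.$$

Let $t$ range over the powers of $\lceil\ln N\rceil$ up to $N/4$. For large $N$ the events $F_t$ are disjoint, and there are $\Omega(\ln N/\ln\ln N)$ of them. Their probabilities under $P_N$ then sum to more than one, a contradiction. ∎

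*Proof of Proposition 2.* Fix a suboptimal $C_j$, and apply Lemma 6 with $\varepsilon=\Delta_j+\Delta\le1$. Let $Q_n$ return $1$ with probability $d(n)/(1-f(n))$, and otherwise draw from $P_{j,n}$. Its mean is $\tilde f(n)$, and
$$\mathrm{KL}(P_{j,n}\|Q_n)\le\ln\frac{1-f(n)}{1-\tilde f(n)}\le\frac{d(n)}h\le\frac n{hN}.$$
Apply Lemma 5, counting examples in place of cost, with $\lambda=1/(hN)$ and $b=hLN/4$. The last paragraph of the proof of Theorem 3 then applies unchanged. ∎

### A.3 Power Laws

*Proof of Proposition 3.* The smallest of the four prices is $A_j(\varepsilon)$ and the largest is $\bar A_j^\flat(\varepsilon)$. Put $x_0=N^{1/(1+\min\{\beta,\gamma'/2\})}$.

For the lower bound, suppose (1) holds with $A=x^\alpha$ at a tight size $n$. Its first inequality gives $n=O(x)$. Tightness forces either $n\ge N/2$ or $f'(n)=O(1/N)$, so $x=\Omega(N^{1/(1+\beta)})$.

The minimum in (1) is $\Omega(x^{-\gamma'})$. With a declared bound, this holds because both of its terms are $\Omega(n^{-\gamma})$. Without one, it follows from $m^{-\gamma}+(m/x)^\alpha\ge x^{-\gamma'}$, which is seen by comparing $m$ with $x^{\alpha/(\alpha+\gamma)}$.

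The second inequality in (1) now gives $N^2n^{\alpha-2}x^{-\alpha-\gamma'}=O(1)$. Since $\alpha\le2$ and $n=O(x)$, we obtain $x^{2+\gamma'}=\Omega(N^2)$. Together with the first bound on $x$, this gives $x=\Omega(x_0)$.

For the upper bound, let $x$ be a large constant multiple of $x_0$, and let $N$ be large. Take $n=\lceil x\rceil$, $m=\lceil x^{\alpha/(\alpha+\gamma)}\rceil$ and $A=\bar c(n)=\Theta(x^\alpha)$. Then $n$ is $\varepsilon$-flat. The left side of the second inequality in (1), with cost $\bar c$, is $O(x^{-\gamma'})$. This is at most $(\varepsilon n/N)^2$ when the constant multiple is large enough. Hence $\bar A_j^\flat(\varepsilon)=O(x_0^\alpha)$. ∎
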